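# WORST-CASE LIMITS FOR AVERAGING AND EXTRAPOLATION OF UNDISCOUNTED VALUE ITERATION UNDER THE LYAPUNOV STABILITY CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this note is the value iteration (VI) method for Markov decision processes with finite or denumerable state space, continuous and bounded rewards, and the long-run average criterion. Cavazos-Cadena [2] studied the method under two conditions:

(1) every stationary policy makes the state space a communicating class, and

(2) the Lyapunov function condition (LFC) holds.

He proved that the Cesàro means $Q_n$ of the relative value functions converge pointwise to the solution $h$ of the average reward optimality equation (AROE). He also asked whether (1) can be dropped and whether the convergence can be strengthened. Since the Cesàro mean is only one way of processing the VI functions $V_1,\dots,V_n$, the following problems are considered here:

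Determine

(i) how accurately $h$, the optimal average reward $g$, and an optimal policy can be obtained from $V_1,\dots,V_n$ by an *arbitrary* rule, and

(ii) whether any such rule recovers $h$ when (1) fails.

A rule may be nonlinear and may know the transition law, but it sees the rewards only through $V_1,\dots,V_n$. This covers all summability and extrapolation methods.

Theorem (2.1) answers (i) with asymptotically exact constants. Consider the models satisfying (1) and (2) in which the Lyapunov function is at most $L$, the span of $h$ is at most $1$, and a round trip between the reference state and a given state $w$ takes at most $K$ steps on average. When $L$ is large and fixed, and $K$ and $n$ are large, the smallest worst-case errors are, up to a factor close to $1$,

$$\frac{K}{2(n+K)}\ \text{ for } h(w),\qquad \frac1{2n}\ \text{ for } g,\qquad \frac1n\ \text{ for the loss of a greedy policy.}$$

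The number of states and actions in the examples does not depend on $n$ or $K$. For $n\gg K$ the first bound is attained by $Q_n(w)-K/(2n)$, so that the best possible improvement of the Cesàro mean is a factor of two.

Theorem (2.2) allows unbounded Lyapunov functions. It gives a rate for $Q_n$ under the hypotheses of [2], and shows that no rule improves that rate by more than an absolute factor on the corresponding classes of models. The answer to (ii) is negative: without (1), the transition law and the entire VI sequence do not determine $h$ (Example (2.1)).

Convergence criteria for VI under LFC were obtained later in [3]. The finite case, including examples in which VI keeps selecting nonoptimal policies, is surveyed in [5]. The closest lower bounds are those of Lee and Ryu [9]. They are of order $1/n$, with an exact constant for multichain models, and apply to estimates of $g$ by linear combinations of Bellman residuals. They cover more general iterations than VI, but use chains with one action and a number of states that grows with $n$. For chains with one action and a Lyapunov function bounded by a fixed $L$, a suitable average of the VI functions converges at a uniform geometric rate (Section 6). Thus the obstruction in Theorem (2.1) is of a different kind, and comes from the maximization.

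Comparing objects that produce the same initial data is a standard way of proving that convergence cannot be accelerated; see [4]. The upper bounds for $g$ and for policies use known arguments [1, 7].

Section 2 describes the model and states the results. Section 3 contains the upper estimates and the lemma on which the main construction rests. The two theorems are proved in Sections 4 and 5, and their scope is discussed in Section 6.

## 2. Decision model and main results

A model $(S,A,r,p)$ has a finite or denumerable state space $S$, nonempty action sets $A(x)$ in a metric space $A$, a reward function $r$ and a transition law $p$. Two distinct states $z$ and $w$ are fixed. The expectation under the policy $\pi$ from the state $x$ is $E_x^\pi$, and $\mathbb F$ is the class of stationary policies. Put $T_y:=\min\{t>0\mid X_t=y\}$ and $T:=T_z$.

**ASSUMPTION (2.1).** *Each $A(x)$ is compact, $r$ is bounded, and $r(x,\cdot)$ and $p(y|x,\cdot)$ are continuous.*

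**ASSUMPTION (2.2).** *Every $f\in\mathbb F$ induces an irreducible chain on $S$.*

**ASSUMPTION (2.3).** (LFC.) *There is $l:S\to[0,\infty)$ such that, for all $x\in S$,*

*(i) $1+\sum_{y\ne z}p(y|x,a)l(y)\le l(x)$ for $a\in A(x)$;*

*(ii) the sum in (i) is continuous in $a$;*

*(iii) $E_x^f[l(X_n);T>n]\to0$ for each $f\in\mathbb F$.*

For finite $S$ and $A$, (ii) and (iii) follow from (i).

**Optimality Equation.** Let

$$\mathcal DW(x):=\max_{a\in A(x)}\Big[r(x,a)+\sum_yp(y|x,a)W(y)\Big].$$

A policy $f\in\mathbb F$ attaining all these maxima is *greedy* for $W$. The following facts hold under Assumptions (2.1) and (2.3); see [8] and [2, Lemmas (2.1), (3.2) and Remark (2.2)].

For every policy, $E_x^\pi T\le l(x)$. Each $f\in\mathbb F$ has a unique invariant distribution $q_f$, and its average reward is $J(f)=q_f(r_f)$, where $r_f(x):=r(x,f(x))$. The optimal average reward is a constant $g$. The AROE $g+h=\mathcal Dh$ has exactly one solution with $h(z)=0$ and $|h|$ bounded by a multiple of $l$. Greedy policies for $h$ exist and are optimal.

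For such a policy $f$, iteration of the AROE and Assumption (2.3)(iii) give

$$h(x)=E_x^f\sum_{t=0}^{T-1}\big(r_f(X_t)-g\big).\tag{2.1}$$

The *round trip time* of $f\in\mathbb F$ is $\kappa_f:=E_z^fT_w+E_w^fT$. It is finite under Assumptions (2.2) and (2.3).

**Value Iteration.** With indices shifted by one relative to [2], set

$$V_0:=0,\qquad V_n:=\mathcal DV_{n-1},\qquad R_n:=V_n-V_n(z),\qquad Q_n:=\frac1n\sum_{k=1}^nR_k .$$

A *rule of order $n$* is any function $\Psi$ of the state and action sets, $z$, $w$, $p$ and $V_1,\dots,V_n$.

Let $\mathbb M(L,K)$ be the class of models satisfying Assumptions (2.1)–(2.3) with

$$l\le L,\qquad \kappa_f\le K\ \text{ for all } f\in\mathbb F,\qquad \sup h-\inf h\le1 .$$

The last condition fixes the scale of the rewards. Define

$$\mathcal E_n^h:=\inf_\Psi\sup_{\mathbb M(L,K)}|\Psi-h(w)|,\qquad \mathcal E_n^g:=\inf_\Psi\sup_{\mathbb M(L,K)}|\Psi-g|,$$

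$$\mathcal E_n^{\mathbb F}:=\inf_\Psi\sup_{\mathbb M(L,K)}\ \sup\{g-J(f)\mid f\text{ is greedy for }\Psi\}.$$

The infima are over rules of order $n$, which may depend on $L$ and $K$. In the last one, the values of $\Psi$ are bounded functions on $S$, and policies are obtained from $\Psi$ as they are from $Q_n$ in [2].

**THEOREM (2.1).** *For each $\varepsilon\in(0,1)$ there is $L_0$ with the following property. For each $L\ge L_0$ there is $n_0=n_0(\varepsilon,L)$ such that (i)–(iii) hold whenever $K\ge n_0$ and $n\ge n_0$.*

*(i)* $\displaystyle(1-\varepsilon)\frac K{2(n+K)}\le\mathcal E_n^h\le(1+\varepsilon)\frac K{2(n+K)}$.

*(ii)* $\displaystyle\frac{1-\varepsilon}{2n}\le\mathcal E_n^g\le\frac1{2n}$.

*(iii)* $\displaystyle\frac{1-\varepsilon}{n}\le\mathcal E_n^{\mathbb F}\le\frac1{n}$.

*Each lower bound already holds on a pair of models with the same transition law, the same $V_1,\dots,V_n$, at most $L_0$ states, and at most $L_0$ actions at each state.*

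For a general Lyapunov function put

$$\Lambda_n:=\max_{0\le k\le n}\ \sup_\pi E_z^\pi\, l(X_k).$$

This is finite and $o(n)$, by [2, Lemma (3.1)] and its proof.

**THEOREM (2.2).** *(i) Suppose that Assumptions (2.1)–(2.3) hold and $0\le r\le1$. If $f$ is greedy for $h$, then*

$$|Q_n(w)-h(w)|\le7\kappa_f\Lambda_n/n,\qquad n\ge1 .$$

*(ii) Let $\lambda:[0,\infty)\to[8,\infty)$ be concave and nondecreasing, let $K\ge32$, and let $n$ satisfy $K\lambda(n)\le24n$. There are two models as in (i), with $2n+2$ states, in which $\kappa_f\le K$ for all $f\in\mathbb F$ and $\Lambda_k\le\lambda(k)$ for all $k$. They have the same transition law and the same $V_1,\dots,V_n$, but their values of $h(w)$ differ by at least $K\lambda(n)/(48n)$.*

Hence, on the class defined by $\lambda$ and $K$, the Cesàro mean is optimal among all rules up to an absolute factor, for every $n$ as in (ii).

The following example shows the basic mechanism of the lower bounds.

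**EXAMPLE (2.1).** Let $S=\{z,y,w\}$ and $0\le\xi<1$. At $z$ the reward is $\xi-1$, and the next state is $w$ with probability $\xi$ and $y$ otherwise. At $y$ the reward is $1$ and the next state is $z$. At $w$ there are three actions:

- move to $z$, with reward $0$;
- move to $y$, with reward $-1$;
- move to $z$ or $y$ with equal probabilities, with reward $b-\frac12$.

(a) Let $\xi=0$ and $0\le b\le\frac12$. Assumptions (2.1) and (2.3) hold, but (2.2) does not. The vector $(V_k(z),V_k(y),V_k(w))$ is $(-1,1,0)$ for odd $k$ and $(0,0,0)$ for even $k$, whatever $b$ is. On the other hand, $g=0$, $h(y)=1$ and $h(w)=b$. Therefore no function of $p$ and of the whole VI sequence gives $h(w)$.

(b) Let $\xi=1/n$ with $n\ge2$, so that all three assumptions hold. For $b=0$, induction shows that $V_k(w)=0$, and that the numbers $1+V_k(z)$ and $V_k(y)$ are $1$ and $1-(1-\xi)^{\lceil k/2\rceil}$ in some order. Since $(1-\xi)^{\lfloor n/2\rfloor}\ge\frac12$, raising $b$ to $\frac14$ leaves $V_1,\dots,V_n$ unchanged. It raises $g$ from $0$ to $1/(8n+2)$.

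## 3. Preliminaries

In the first two lemmas Assumptions (2.1)–(2.3) hold, $f$ is greedy for $h$, and $P$, $E_x$ and $q$ refer to $f$. The chain regenerates after each round trip from $z$ to $w$ and back. Consequently, for bounded $\varphi$,

$$E_z\sum_{t=1}^{T_w}\varphi(X_t)+E_w\sum_{t=1}^{T}\varphi(X_t)=\kappa_f\,q(\varphi).\tag{3.1}$$

The left side is unchanged if both ranges of summation are shifted down by one.

**LEMMA (3.1).** *Let $0\le i<j$ and $B:=V_j-V_i-(j-i)g$. Then*

$$-E_w\sum_{t=1}^{T}B(X_t)\le\sum_{k=i+1}^j\big(R_k(w)-h(w)\big)\le E_z\sum_{t=1}^{T_w}B(X_t).$$

*Proof.* Put $W:=\sum_{k=i+1}^jV_k$. Adding the inequalities $V_k\ge r_f+PV_{k-1}$ gives

$$W\ge(j-i)(r_f-g)+P(W-B).$$

These functions are bounded and the hitting times are integrable. Optional stopping therefore yields, for $\{x,y\}=\{z,w\}$,

$$W(x)-W(y)\ge(j-i)E_x\sum_{t=0}^{T_y-1}\big(r_f(X_t)-g\big)-E_x\sum_{t=1}^{T_y}B(X_t).$$

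For $x=w$ the first expectation is $h(w)$, by (2.1). For $x=z$ it is $-h(w)$, by (3.1) and $q(r_f)=g$. Since $W(w)-W(z)=\sum_{k=i+1}^jR_k(w)$, both inequalities follow. ∎

**LEMMA (3.2).** *The following hold for every model in $\mathbb M(L,K)$.*

*(i) $-L/n\le Q_n(w)-h(w)\le K/n$.*

*(ii) Let $n=m+j$ with $m,j\ge1$, and*

$$H_n:=\frac1{m+K}\Big[\sum_{k=1}^mR_k(w)+\frac Kj\sum_{k=m+1}^nR_k(w)-\frac K2\Big].$$

*Then $|H_n-h(w)|\le(K/2+L+KL/j)/(m+K)$.*

*(iii) $ng\le\sup_xV_n(x)\le ng+1$.*

*(iv) Let $\hat g:=\inf_xV_n(x)/n$ and $W:=\max_{0\le k<n}(V_k-k\hat g)$. Every greedy policy for $W$ has average reward at least $g-1/n$.*

*Proof.* Put $e_k:=V_k-kg-h$ and $M:=-\inf h$. The AROE implies $Pe_{k-1}\le e_k\le\sup e_{k-1}$. As $e_0=-h$, it follows that

$$M-1\le e_k\le M,\qquad k\ge0.\tag{3.2}$$

(i) The function $B$ of Lemma (3.1) is a difference of two of the $e_k$, so $|B|\le1$. Thus every sum considered in that lemma lies in $[-L,K]$.

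(ii) Let $\varphi:=e_m-M+1$. By (3.2), $0\le\varphi\le1$ and $e_m-e_0\le\varphi$. Lemma (3.1) and (3.1) give

$$-L\le\sum_{k=1}^m\big(R_k(w)-h(w)\big)\le Kq(\varphi).\tag{3.3}$$

For $k>m$,

$$R_k(w)-h(w)=e_k(w)-e_k(z)\le M-P^{k-m}e_m(z)=1-P^{k-m}\varphi(z).$$

The function $\chi(x):=E_x\sum_{t<T}(\varphi(X_t)-q(\varphi))$ solves $\chi-P\chi=\varphi-q(\varphi)$. Its values lie in $[-Lq(\varphi),L(1-q(\varphi))]$, an interval of length $L$. Telescoping shows that $\sum_{i=1}^jP^i\varphi(z)\ge jq(\varphi)-L$. Hence

$$-L\le\sum_{k=m+1}^n\big(R_k(w)-h(w)\big)\le j\big(1-q(\varphi)\big)+L.\tag{3.4}$$

Add $K/j$ times (3.4) to (3.3). The terms containing $q(\varphi)$ cancel, and the total lies in $[-L-KL/j,\ K+KL/j]$. This proves (ii).

(iii) By (3.2), $|V_n-ng|=|e_n-e_0|\le1$. Moreover $V_n\ge\sum_{k<n}P^kr_f$, so $q(V_n)\ge ng$.

(iv) By monotonicity of $\mathcal D$, and because $V_n-n\hat g\ge0=V_0$,

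$$\mathcal DW\ge\hat g+\max_{1\le k\le n}(V_k-k\hat g)\ge\hat g+W .$$

If $f'$ is greedy for $W$, integration against $q_{f'}$ gives $J(f')\ge\hat g$. Finally $\hat g\ge g-1/n$, by the proof of (iii). ∎

The next lemma supplies the exact constants in the lower bounds. Fix integers $N\ge1$, $D_1,\dots,D_N\ge0$ and $\gamma_1,\dots,\gamma_N\ge1$, and a number $\nu>0$. For a function $U$ on $\mathbb Z_d$, let $\overline U$ be its mean, and define

$$\Theta(U):=\max_{j\in\mathbb Z_d}\frac1N\sum_{i=1}^NU(j+D_i\gamma_i),$$

$$F(U)(x):=\big(\Theta(U)-U(x)\big)^++\nu\max_{1\le i\le N}\big(U(x-\gamma_i)-U(x)\big)^+ .$$

Notice that $\Theta(U)\ge\overline U$, and that both are invariant under translations of $\mathbb Z_d$. Consider the differential equation

$$U'(\tau)=F(U(\tau)),\qquad U(0)=I[x=0].\tag{3.5}$$

The map $F$ is globally Lipschitz, and $F(U)(x)$ is nondecreasing in $U(y)$ for $y\ne x$. The comparison theorem for quasimonotone systems [11] therefore applies: a $C^1$ function $Z$ with $Z(0)=U(0)$ and $Z'\ge F(Z)$ satisfies $Z\ge U$, and likewise with both inequalities reversed.

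In Section 4, $\Theta(U)$ will be the value of a jump aimed with knowledge of the horizon, and $\overline U$ the value of a blind jump. Their difference is the extra reward that the blind jump can receive without VI selecting it. Aimed jumps raise $\overline U$ and so tend to reduce this difference. The parameters will be chosen so that the aim improves with time, at the rate needed to compensate.

**LEMMA (3.3).** *Given $\sigma>0$ and $\eta\in(0,1)$, the parameters $N,D_i,\gamma_i,\nu$ can be chosen so that, for all sufficiently large $d$, the solution of (3.5) satisfies*

$$\Theta(U(\tau))-\overline{U(\tau)}\ge\frac{1-\eta}{1+\sigma},\qquad0\le\tau\le\sigma .$$

*Proof.* Throughout, $0\le\tau\le\sigma$. Put $c:=1/(1+\sigma)$ and $\theta(\tau):=1/(1+\sigma-\tau)$, so that

$$0<\theta(\tau)\le1,\qquad(1-c\tau)\theta(\tau)=c.\tag{3.6}$$

*Step 1: the parameters.* Choose $N$ with $(6\sigma+4)/N\le\eta c$. Let $\tau_i:=(1+\sigma-N/i)^+$ for $1\le i\le N$. Since $\tau_i\le\tau$ exactly when $i\le N\theta(\tau)$,

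$$N\theta(\tau)-1\le\sum_iI[\tau_i\le\tau]\le N\theta(\tau).\tag{3.7}$$

Let $\Pi_\tau$ be a Poisson variable with mean $\nu\tau$, and set $D_i:=\lfloor\nu\tau_i\rfloor$ and $\pi_i(\tau):=\Pr[\Pi_\tau\ge D_i]$. Fix $\nu$ so large that

$$\sum_i\big|\pi_i(\tau)-I[\tau_i\le\tau]\big|\le2\quad\text{for all }\tau.\tag{3.8}$$

To see that this is possible, note that the terms with $\tau_i=0$ vanish and that the positive $\tau_i$ are distinct. For small $\delta>0$, each $\tau$ is within $\delta$ of at most one positive $\tau_i$. By Chebyshev's inequality each remaining term is at most $\nu\sigma/(\nu\delta-1)^2$, which is below $1/N$ for large $\nu$.

Finally, let $m:=2\max_iD_i+2$, $\gamma_i:=m^{i-1}$ and $d\ge m^N$.

*Step 2: an auxiliary solution.* For $x\in\mathbb Z_d$, let $|x|$ be the least value of $k_1+\dots+k_N$ over the nonnegative integers with $\sum_sk_s\gamma_s\equiv x\pmod d$. Define

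$$G(\tau)(x):=\Pr[\Pi_\tau\ge|x|].$$

Then $G(0)=U(0)$. Since $\min_i|x-\gamma_i|=|x|-1$ for $x\ne0$,

$$G'(x)=\nu\max_i\big(G(x-\gamma_i)-G(x)\big)^+,\qquad x\in\mathbb Z_d.\tag{3.9}$$

The sum $\sum_xG(\tau)(x)$ is at most $\sum_{k\in\mathbb N^N}\Pr[\Pi_\sigma\ge k_1+\dots+k_N]$, which is finite and independent of $d$. Hence $\overline{G(\tau)}\le1/N$ when $d$ is large, as is assumed from now on.

For each $j\in\mathbb Z_d$, *at most one* index $i$ satisfies $|j+D_i\gamma_i|<D_i$. Indeed, suppose that two indices $i\ne i'$ do, and let $k$ and $k'$ be the corresponding shortest representations. Then

$$\sum_sk_s\gamma_s+D_{i'}\gamma_{i'}\equiv\sum_sk'_s\gamma_s+D_i\gamma_i\pmod d .$$

Both sides are expansions in base $m$ with $N$ digits, each smaller than $m$. As $d\ge m^N$, the digits agree. In particular $k_i=k_i'+D_i\ge D_i$, a contradiction.

It follows from this, (3.7) and (3.8) that

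$$\Theta(G)\le\frac1N+\frac1N\sum_i\pi_i\le\theta+\frac3N.\tag{3.10}$$

*Step 3: an upper bound for $\overline U$.* Let $v(\tau):=(c+3/N)\tau$, which is at most $1$ by the choice of $N$. By (3.6) and (3.10), $(1-v)\Theta(G)\le v'$. Also $(\Theta(G)-G)^+\le\Theta(G)(1-G)$, because $G$ and $\Theta(G)$ lie in $[0,1]$. For $Z:=v+(1-v)G$, equation (3.9) now gives

$$F(Z)=(1-v)\big[(\Theta(G)-G)^++G'\big]\le v'(1-G)+(1-v)G'=Z' .$$

Therefore $U\le Z\le1$, and

$$\overline{U(\tau)}\le c\tau+(3\sigma+1)/N.\tag{3.11}$$

*Step 4: a lower bound for $\Theta(U)$.* By (3.9), $G'\le F(G)$, so $U\ge G$. Let $u(\tau):=\min_xU(\tau)(x)\in[0,1]$. Since $|D_i\gamma_i|\le D_i$,

$$U(\tau)(D_i\gamma_i)\ge\max\{u,\pi_i\}\ge u+(1-u)I[\tau_i\le\tau]-\big|\pi_i-I[\tau_i\le\tau]\big| .$$

Averaging over $i$ and using (3.7) and (3.8),

$$\Theta(U)\ge u+(1-u)\theta-3/N.\tag{3.12}$$

The function $u$ is Lipschitz, and almost everywhere its derivative is that of a minimizing coordinate of $U$. Thus $u'\ge\Theta(U)-u\ge(1-u)\theta-3/N$. By (3.6) this reads

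$$(u-c\tau)'\ge-\theta\,(u-c\tau)-3/N .$$

As $u(0)=0$, an integrating factor gives $u\ge c\tau-3\sigma/N$. The right side of (3.12) is affine in $u$ with slope in $[0,1]$. Using (3.6) once more,

$$\Theta(U(\tau))\ge c\tau+c-(3\sigma+3)/N .$$

Subtracting (3.11) leaves at least $c-(6\sigma+4)/N\ge(1-\eta)c$. ∎

## 4. Proof of Theorem (2.1)

The upper bound in (i) follows from Lemma (3.2)(ii) with $j=\lceil8L/\varepsilon\rceil$, once $n$ and $K$ are large. The one in (ii) follows from Lemma (3.2)(iii), with the rule $(\sup_xV_n(x)-\frac12)/n$. The one in (iii) is Lemma (3.2)(iv).

For the lower bounds, let $\eta\le\varepsilon/11$ be the reciprocal of a positive integer. Apply Lemma (3.3) to each $\sigma$ in the finite set $\{\eta,2\eta,\dots,1/\eta\}$. Fix one $d$ that is admissible for all of them and exceeds twice each of the corresponding $N$. Set $L_0:=d+2$.

Let $n\ge1$ be arbitrary and let $K\ge K_1$, where $K_1$ is a large constant depending only on $\eta$. Put

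$$\xi:=\frac d{K-1},\qquad s:=\frac n{K-1}.$$

If $s\le1/\eta$, let $\sigma$ be the least element of the finite set with $\sigma\ge s$, and let $\alpha:=1$. Otherwise let $\sigma:=1/\eta$ and $\alpha:=\sigma/s$. In both cases

$$0<\alpha\le1,\qquad \frac{n\alpha\xi}d\le\sigma,\qquad\frac\alpha{1+\sigma}\ge\frac1{(1+\eta)(1+s)}.\tag{4.1}$$

Below, $N,D_i,\gamma_i,\nu$ are the parameters belonging to this $\sigma$, and $\gamma_0:=0$. Take $K_1\ge1/\eta$ so large that $2\xi\le\eta$ and $(1+\nu)\xi\le\frac12$.

**The transition law.** Let $S:=\mathbb Z_d\cup\{w\}$ and $z:=0$.

- A state $x\in\mathbb Z_d\setminus\{0\}$ has one action, which leads to $x-1$.
- At $z$ the actions are $i=0,\dots,N$. Action $i$ leads to $w$ with probability $\xi$, to $-1-\gamma_i$ with probability $\nu\alpha\xi$, and otherwise to $-1$.
- At $w$ every action leads to $-2$ with probability $1-\alpha$, and the action determines what happens with the remaining probability $\alpha$. One action sends it to $-2$ as well. For each $j\in\mathbb Z_d$, one action divides it equally among the points $j+D_i\gamma_i$, $1\le i\le N$, counted with multiplicity. A last action, denoted by $*$, divides it equally over $\mathbb Z_d$.

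Every stationary policy is irreducible. A Lyapunov function is given by $l(x)=x$ for $1\le x<d$, $l(w)=d$ and $l(z)=d+1$. For every $f\in\mathbb F$,

$$d/2\le E_z^fT\le d+\xi.\tag{4.2}$$

An excursion from $z$ visits $w$ with probability $\xi$, and at most once. By Wald's identity, $\kappa_f=E_z^fT/\xi\le K$.

**The rewards.** Let $\psi$ be the indicator of $\{z,w\}$. For $0\le b\le1$ define

$$r^b(x,a):=\sum_yp(y|x,a)\psi(y)-\psi(x)+b\,I[(x,a)=(w,*)],$$

and write $g^b,h^b$ for the solution of the AROE. The terms containing $\psi$ have mean zero under each $q_f$. Hence $J(f)=b/\kappa_f$ if $f(w)=*$, and $J(f)=0$ otherwise. By (4.2),

$$b/K\le g^b\le2b\xi/d.\tag{4.3}$$

Moreover $h^b=1-\psi+\chi$, where $\chi$ solves the AROE for the reward $b\,I[(x,a)=(w,*)]$ alone and $\chi(z)=0$. That equation gives $\chi(x)=-g^bx$ for $1\le x<d$, and then $b-g^bd\le\chi(w)\le b$. It follows that $0\le h^b\le1$ and

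$$(1-2\xi)b\le h^b(w)\le b.\tag{4.4}$$

In particular, all these models belong to $\mathbb M(L_0,K)$.

**Value iteration for $b=0$.** The functions $Y_k:=V_k+\psi$ satisfy

$$Y_0=\psi,\qquad Y_k(x)=\max_a\sum_yp(y|x,a)Y_{k-1}(y),$$

so they take values in $[0,1]$. Define $U_k(x):=Y_k(x+k)$ for $x\in\mathbb Z_d$. Then $U_0=I[x=0]$, and $U_k$ agrees with $U_{k-1}$ except at the coordinate $x=-k$.

At that coordinate, $Y_{k-1}(-1-\gamma_i)=U_{k-1}(x-\gamma_i)$ for $0\le i\le N$. For $k\ge2$ one also has $Y_{k-2}(-2)=U_{k-1}(x)$. Because $\overline U\le\Theta(U)$, the action $*$ can be ignored, and

$$Y_{k-1}(w)=U_{k-1}(x)+\alpha\big(\Theta(U_{k-2})-U_{k-1}(x)\big)^+ .$$

Thus, for $k\ge2$ and $x=-k$,

$$U_k(x)=U_{k-1}(x)+\alpha\xi\Big[\big(\Theta(U_{k-2})-U_{k-1}(x)\big)^++\nu\max_i\big(U_{k-1}(x-\gamma_i)-U_{k-1}(x)\big)^+\Big].$$

In the estimates that follow, the constants depend only on $\eta$. The first step changes $U_0$ by $O(\xi)$, and each later step causes a change of $O(\alpha\xi)$. In $d$ consecutive steps every coordinate is updated once. The expression in brackets is Lipschitz in its arguments, so

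$$U_2=U(0)+O(\xi),\qquad U_{k+d}=U_k+\alpha\xi F(U_k)+O\big((\alpha\xi)^2\big),\quad k\ge2 .$$

This is Euler's scheme for (3.5), with step $\alpha\xi\le\xi$ and a local error of second order. The discrete Gronwall inequality gives

$$U_k=U(k\alpha\xi/d)+O(\xi)\qquad\text{whenever }k\alpha\xi/d\le\sigma .$$

By (4.1) this covers all $k\le n$. After enlarging $K_1$, Lemma (3.3) yields

$$\Theta(U_k)-\overline{U_k}>\frac{1-2\eta}{1+\sigma},\qquad0\le k\le n.\tag{4.5}$$

**Proof of (i) and (ii).** Take $b:=(1-2\eta)\alpha/(1+\sigma)$. By (4.1) and $K\ge1/\eta$,

$$b\ge(1-4\eta)\frac K{n+K}.\tag{4.6}$$

In the computation of $V_{k+1}(w)$ for the reward $r^0$, the action $*$ falls short of the maximum by at least $\alpha(\Theta(U_k)-\overline{U_k})$. For $k<n$ this exceeds $b$, by (4.5). Induction shows that *the rewards $r^0$ and $r^b$ produce the same $V_1,\dots,V_n$*. However, (4.3), (4.4) and (4.6) give

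$$h^b(w)-h^0(w)\ge(1-5\eta)\frac K{n+K},\qquad g^b-g^0\ge\frac{1-4\eta}{n+K}.\tag{4.7}$$

A rule of order $n$ returns the same value for both models, so in one of them it errs by at least half the difference. This proves (i).

For (ii), use the pair constructed for $K_1$. It lies in $\mathbb M(L,K)$ for all $L\ge L_0$ and $K\ge K_1$, and $1/(n+K_1)\ge(1-\eta)/n$ when $n\ge K_1/\eta$.

**Proof of (iii).** Start from the construction for $K_1$. Add a copy $w'$ of $w$, with the same actions and transitions and with $\psi(w')=1$. Replace each action at $z$ by two. The first divides the probability $\xi$ into $(1-\eta)\xi$ for $w$ and $\eta\xi$ for $w'$, and the second does the reverse.

Define the rewards as before, placing the extra reward $b$ at $(w,*)$ in one model and at $(w',*)$ in the other. Without the extra reward, VI takes equal values at $w$ and $w'$ and is otherwise unchanged. By (4.5), the two new models therefore have the same $V_1,\dots,V_n$.

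Their round trip times are at most $K_1/\eta$. The calculation preceding (4.4) gives $-2\xi\le h\le1$. After division of the rewards by $1+2\xi$, both models belong to $\mathbb M(L_0,K_1/\eta)$.

A rule returns the same function $W$ for the two models. Their rewards and transitions at $z$ coincide, so some action at $z$ is greedy for $W$ in both. In one of the models this action reaches the state carrying the extra reward with probability only $\eta\xi$. Let $f$ be a greedy policy for $W$ in that model which uses this action. Before the division of the rewards, (4.2) gives

$$J(f)\le\frac{2b\eta\xi}d\le\frac{4\eta b}{K_1},\qquad g\ge\frac{(1-\eta)b\xi}{d+\xi}=\frac{(1-\eta)b}{K_1}.$$

After the division, (4.6) shows that

$$g-J(f)\ge\frac{1-10\eta}{n+K_1}\ge\frac{1-11\eta}n\qquad\text{for }n\ge K_1/\eta .$$

This completes the proof. ∎

**REMARK (4.1).** The two models in (4.7) have the same $Q_n$. By Lemma (3.2)(i), the worst-case error of $Q_n(w)$ on $\mathbb M(L,K)$, for $L\ge L_0$ and $K\ge K_1$, lies between

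$$(1-\varepsilon)\frac K{n+K}-\frac Ln\qquad\text{and}\qquad\frac Kn .$$

The error of $Q_n(w)-K/(2n)$ is at most $(K/2+L)/n$. This gives the factor of two stated in Section 1 for $n\gg K\gg L$.

## 5. Proof of Theorem (2.2)

(i) By (2.1), $|h|\le l$. Iterating the AROE under an arbitrary policy gives

$$V_n(z)-ng\le\sup_\pi E_z^\pi[-h(X_n)]\le\Lambda_n .$$

Next, $V_n\le V_n(z)+l$. Indeed, $V_{n-1}\le V_n$, and by induction

$$V_n(x)\le V_{n-1}(z)+1+\max_a\sum_{y\ne z}p(y|x,a)l(y)\le V_n(z)+l(x).$$

Since also $V_n\le n$, it follows that $V_n-ng\le\Lambda_n+l\wedge n$. Lemma (3.1) and (3.1) then yield

$$n\,|Q_n(w)-h(w)|\le\kappa_f\big(\Lambda_n+q_f(l\wedge n)\big).\tag{5.1}$$

It remains to show that $q_f(l\wedge n)\le6\Lambda_n$. Put $\mu:=E_z^fT$, $m:=\lceil n/2\rceil$ and $a_t:=E_z^f[l(X_t);T>t]$. By LFC the sequence $a_t$ is nonincreasing, and $a_m\ge E_z^f(T-m)^+$. Hence

$$\mu\,q_f(l\wedge n)=E_z^f\sum_{t<T}\big(l(X_t)\wedge n\big)\le\sum_{t<m}a_t+na_m\le3\sum_{t<m}a_t .$$

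As in [2, Lemma (3.1)], a decomposition by the last visit to $z$ gives

$$E_z^f\,l(X_k)=\sum_{j\le k}P_z^f[X_j=z]\,a_{k-j}.$$

By Wald's identity, the expected number of visits to $z$ at times $0,\dots,n-m$ is at least $(n-m+1)/\mu\ge n/(2\mu)$. Summing over $k<n$ therefore gives

$$n\Lambda_n\ge\frac n{2\mu}\sum_{t<m}a_t .$$

Thus $q_f(l\wedge n)\le6\Lambda_n$, and (i) follows from (5.1).

(ii) Put $b:=K\lambda(n)/(24n)\le1$ and $\alpha:=b/(2n)$. The hypotheses force $n>10$, so $3\alpha<1$. Let $S:=\{z,w,y_1,\dots,y_{2n}\}$.

- At $z$ the reward is $0$. The next state is $w$ with probability $2/K$, and $z$ otherwise.
- From $y_i$ the system moves to $y_{i+1}$, where $y_{2n+1}:=z$. The reward is $I[i>n]$.
- At $w$, action $0$ leads to $y_1$ with probability $\alpha$, and action $1$ does so with probability $3\alpha$. Otherwise the next state is $z$. Action $0$ has reward $b$. Action $1$ has reward $0$ in the first model and $b$ in the second.

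Every stationary policy is irreducible. For $k\le n$ one has $V_k(y_1)=0\le V_k(z)$. Hence action $0$ is a maximizer during the first $n$ iterations in both models, and their functions $V_1,\dots,V_n$ coincide.

The round trip times lie in $[K/2,K/2+4]\subset[K/2,5K/8]$. The expected reward of a round trip is $3b/2$ under either action in the first model, and $5b/2$ under action $1$ in the second. Thus $g\le3b/K$ in the first model and $g\ge4b/K$ in the second. The AROE at $z$ reads $g=2h(w)/K$, so the values of $h(w)$ differ by at least $b/2=K\lambda(n)/(48n)$.

Finally, $l(z)=2$, $l(w)=4$ and $l(y_i)=2n+1-i$ define a Lyapunov function. Under any policy started at $z$, the probability of $X_k=y_i$ is at most $6\alpha/K$, and it is zero for $i\ge k$. Consequently

$$E_z^\pi\,l(X_k)\le4+\frac{12\alpha n}K\min\{k,2n\}=4+\frac{\lambda(n)}{4n}\min\{k,2n\}\le4+\frac{\lambda(k)}2\le\lambda(k).$$

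Here concavity of $\lambda$ was used for $k\le n$, and monotonicity for $k\ge n$. Hence $\Lambda_k\le\lambda(k)$ for all $k$. ∎

## 6. Concluding remarks

The lower bounds concern what can be extracted from the VI sequence itself. They do not apply when the iteration is changed. For example, consider Schweitzer's damped scheme [10],

$$W_0:=0,\qquad W_{k+1}:=\tfrac12(W_k+\mathcal DW_k).$$

This is VI for a model that stays in place with probability $\frac12$ and has the same $h$. If $l\le L$ and $m:=\lceil4L\rceil$, that model is at $z$ at time $m$ with probability at least $2^{-m-1}$, for every policy and initial state. The span of $W_k-h$ therefore contracts by the factor $1-2^{-m-1}$ every $m$ steps; compare [6].

When there is only one action, $\mathcal D$ is affine and $W_n=2^{-n}\sum_k\binom nkV_k$. In that case damping can be carried out afterwards, by averaging the VI functions. Theorem (2.1) shows that, when there is a choice of actions, no processing of those functions can replace it.

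Two questions are not settled here. The constants in Theorem (2.1) are exact only in the limit of large $L$, and the best constants for a given small $L$ remain to be found. Also, the extremal pairs depend on $n$, so the theorems give no lower bound for the best asymptotic rate in a single fixed communicating model.

## REFERENCES

[1] X. ALLAMIGEON, S. GAUBERT, R. D. KATZ AND M. SKOMRA, *Universal complexity bounds based on value iteration and application to entropy games*, Proc. ICALP 2022; arXiv:2206.09044.

[2] R. CAVAZOS-CADENA, *Cesàro convergence of the undiscounted value iteration method in Markov decision processes under the Lyapunov stability condition*, Bol. Soc. Mat. Mexicana, **38** (1993).

[3] R. CAVAZOS-CADENA AND E. FERNÁNDEZ-GAUCHERAND, *Value iteration in a class of average controlled Markov chains with unbounded costs: necessary and sufficient conditions for pointwise convergence*, J. Appl. Probab., **33** (1996).

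[4] J.-P. DELAHAYE AND B. GERMAIN-BONNE, *Résultats négatifs en accélération de la convergence*, Numer. Math., **35**, 443–457 (1980).

[5] A. FEDERGRUEN AND P. J. SCHWEITZER, *A survey of asymptotic value-iteration for undiscounted Markovian decision processes*, in: R. Hartley, L. C. Thomas and D. J. White, Eds., Recent Developments in Markov Decision Processes, Academic Press, New York, 1980.

[6] A. FEDERGRUEN AND H. C. TIJMS, *The optimality equation in average cost denumerable state semi-Markov decision problems, recurrency conditions and algorithms*, J. Appl. Probab., **15**, 356–373 (1978).

[7] S. GAUBERT AND J. GUNAWARDENA, *The Perron–Frobenius theorem for homogeneous, monotone functions*, Trans. Amer. Math. Soc., **356**, 4931–4950 (2004).

[8] A. HORDIJK, Dynamic Programming and Markov Potential Theory, Mathematical Centre Tracts **51**, Mathematisch Centrum, Amsterdam, 1974.

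[9] J. LEE AND E. K. RYU, *Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes*, arXiv:2504.09913 (2025).

[10] P. J. SCHWEITZER, *Iterative solution of the functional equations of undiscounted Markov renewal programming*, J. Math. Anal. Appl., **34**, 495–501 (1971).

[11] W. WALTER, Ordinary Differential Equations, Springer, New York, 1998.
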